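# Sharp Sensitivity Bounds for a Partial-Consensus Projection Network on Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interconnected recurrent neural networks (RNNs) of Xia, Liu, Qiu, Ruan and Cao solve convex partial-consensus problems from any initial state. When the optimum is not unique, the initial state decides which optimum is returned. This note determines how sensitive that choice can be. For convex data with locally Lipschitz gradients and any positive gain, a change of size $\varepsilon$ in a bounded initial state moves the returned optimum by $O(1/\sqrt{\log(1/\varepsilon)})$. For problems with set constraints only and $L$-Lipschitz cost gradients, an exact dichotomy holds. If $L\le4$ and the gain is at least half the largest Laplacian eigenvalue, the dependence is Lipschitz. If either condition fails, the logarithmic bound is attained in the worst case on every connected undirected graph, provided each agent has at least four shared and eight private components.

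**Index Terms.** Decentralized-partial-consensus optimization, recurrent neural networks, lower bounds, sensitivity, convex interpolation.

## I. Introduction

Projection dynamics are a standard way to solve constrained problems in continuous time [2], [3], and interconnected copies of them solve distributed problems [4]. Xia et al. [1] extended this approach to decentralized-partial-consensus optimization (DPCO), in which the agents must agree on only some of their components. Their network uses the gain $\delta=\kappa+1$, where $\kappa$ is the largest Laplacian eigenvalue. Their main theorem asserts convergence to an optimum from every initial state.

That theorem does not require a unique optimum, so it defines a *selection map* from initial states to optima. It is natural to try to strengthen it by showing that two almost identical runs return almost the same answer. For flows generated by maximal monotone operators, the selection map is nonexpansive [5]. The same holds for a single projection network whose cost gradient is $4$-Lipschitz, by the monotonicity results of Zhao and Li [6]. Contraction results under strong convexity and a step-size restriction appear in [7].

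Less is known outside these regimes. Stability of all equilibria makes the selection map continuous [8], but gives no modulus of continuity. Multipliers that prove stability need not prove incremental stability [9], and Nesterov's method can amplify initial errors exponentially [10]. To our knowledge, neither a general modulus nor a lower bound was known for the selection map of a projection network.

The contributions of this note are as follows.

1. For smooth convex data and any gain $\delta>0$, the selection map has modulus $O(1/\sqrt{\log(1/\varepsilon)})$ on bounded sets (Theorem 1).
2. With set constraints only and $L$-Lipschitz cost gradients, the map is Lipschitz when $L\le4$ and $\delta\ge\kappa/2$ (Theorem 2).
3. The main result is that both thresholds and the modulus are sharp (Theorem 3). This holds on every connected graph when each agent has at least four shared and eight private components. It covers the gain of [1] whenever $L>4$, and it gives a single problem whose selection map is not Hölder continuous.

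The upper bounds start from the regularized gap function [11], which is a classical Lyapunov function for projection dynamics, and from the quadratic terms of the Lyapunov function in [1]. For the lower bound, the trajectories are prescribed first and the problem is recovered by convex interpolation [12], [13]. Counterexamples were built by interpolation in [14] and, with rotating trajectories, in [15]. Slow primal–dual oscillations are familiar from lower bounds on convergence rates, for example [16]. Here such an oscillation drives an instability between two convergent trajectories.

Section II gives the notation and an interpolation lemma. Section III states the network and proves the bounds. Section IV works out two examples, and Section V concludes.

## II. Preliminaries

### A. Notations

Norms are Euclidean. We identify $\mathbf C$ with $\mathbf R^2$, so that $\langle a,b\rangle=\operatorname{Re}(a\bar b)$, and write $\mathrm i$ for the imaginary unit. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. When two states are compared, $\Delta$ denotes the difference of corresponding quantities. The constant $C$ may change from line to line.

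### B. Partial-consensus matrix

There are $N\ge2$ agents on a connected undirected weighted graph. Its Laplacian $L_N\succeq0$ has largest eigenvalue $\kappa>0$. Agent $i$ holds $x_i\in\mathbf R^{n_i}$. The first $n$ components of $x_i$ are *shared* and the others are *private*.

Let $\mathbf x=\operatorname{col}[x_1,\dots,x_N]$. The partial-consensus matrix $K_n$ of [1] acts as $L_N\otimes I_n$ on the shared components and as zero on the private ones. Thus $0\preceq K_n\preceq\kappa I$, and $K_n\mathbf x=0$ exactly when the shared components agree.

### C. Projection and convex interpolation

For a closed convex set $\Omega$, let $P_\Omega$ be the projection and $N_\Omega$ the normal cone. Both $P_\Omega$ and $I-P_\Omega$ are nonexpansive, and $P_\Omega(p+\nu)=p$ if and only if $\nu\in N_\Omega(p)$.

**Definition 1.** A *jet* is a tuple $J=(\xi,\gamma,\phi,p,\nu)$. It prescribes a gradient $\gamma$ and a value $\phi$ at the point $\xi$, and a normal $\nu$ at the point $p$. For two jets, put

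$$\mathcal N(J,J')=\langle\nu,p-p'\rangle,\qquad \mathcal F(J,J')=\phi'-\phi-\langle\gamma,\xi'-\xi\rangle-\frac{\|\gamma'-\gamma\|^2}{2L}.$$

**Lemma 1** (cf. [12], [13]). *Let $\mathcal J$ be a nonempty family of jets with $\|p\|\le2$.*

1. *If $\mathcal N\ge0$ on $\mathcal J\times\mathcal J$, then the compact convex set*
$$\Omega_0=\{q:\ \|q\|\le2,\ \langle\nu,q-p\rangle\le0\text{ for all jets in }\mathcal J\}$$
*satisfies $p\in\Omega_0$ and $\nu\in N_{\Omega_0}(p)$ for every jet.*
2. *If $L>0$ and $\mathcal F\ge0$ on $\mathcal J\times\mathcal J$, then some $L$-smooth convex function $f_0$ satisfies $\nabla f_0(\xi)=\gamma$ for every jet.*

*Proof.* Part 1) is immediate. For 2), let

$$\varphi(q)=\sup_{\mathcal J}\Big\{\langle q,\xi\rangle-\phi+\frac{\|q-\gamma\|^2}{2L}\Big\}.$$

This function is closed and $1/L$-strongly convex. Since $\mathcal F\ge0$, each jet attains the supremum at $q=\gamma$. Hence $\varphi$ is proper and $\xi\in\partial\varphi(\gamma)$. Take $f_0$ to be the conjugate of $\varphi$. ∎

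## III. Main Results

The DPCO problem is

$$\min F(\mathbf x)=\sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad K_n\mathbf x=0,\quad G(\mathbf x)\le0,\quad \mathbf x\in\Omega, \tag{1}$$

where $G=\operatorname{col}[g_1(x_1),\dots,g_N(x_N)]$ and $\Omega=\prod_i\Omega_i$. With $P_+^\mu=[\mu+G(\mathbf x)]_+$, the network of [1] is

$$\begin{aligned}
\dot{\mathbf x}&=2\delta\big[P_\Omega\big(\mathbf x-\nabla F(\mathbf x)-\nabla G(\mathbf x)P_+^\mu-K_n\lambda-K_n\mathbf x\big)-\mathbf x\big],\\
\dot\lambda&=K_n\mathbf x,\qquad \dot\mu=\delta(P_+^\mu-\mu).
\end{aligned}\tag{2}$$

We allow any gain $\delta>0$. A problem has *set constraints only* if $G$ and $\mu$ are absent. In the setting of [1], this corresponds to $g_i\equiv-1$ and $\mu\equiv0$.

**Assumption 1.** The sets $\Omega_i$ are closed and convex. The functions $f_i$ and the components of $g_i$ are convex and have locally Lipschitz gradients. Problem (1) has a Karush–Kuhn–Tucker (KKT) point.

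The last condition holds if (1) is solvable and satisfies Slater's condition, meaning that some $\mathbf x\in\operatorname{int}\Omega$ has $K_n\mathbf x=0$ and $G(\mathbf x)<0$. The equilibria of (2) are the KKT points, so their $\mathbf x$-parts are optimal [1].

From now on, time is multiplied by $2\delta$, and the state is $z=(\mathbf x,z_d)$ with $z_d=(\sqrt{2\delta}\,\lambda,\sqrt2\,\mu)$. Define

$$\mathcal A=F+\tfrac12\|P_+^\mu\|^2-\tfrac12\|\mu\|^2+\lambda^TK_n\mathbf x+\tfrac12\mathbf x^TK_n\mathbf x$$

and $T=(\nabla_{\mathbf x}\mathcal A,T_d)$, where $T_d=-\nabla_{z_d}\mathcal A$. Let $Z=\{z:\mathbf x\in\Omega\}$. Then (2) becomes

$$\dot z=p-z,\qquad p=P_Z(z-T(z)). \tag{3}$$

Convexity of $G$ and firm nonexpansiveness of $[\cdot]_+$ give

$$\langle\Delta(\nabla G\,P_+^\mu),\Delta\mathbf x\rangle\ge\langle\Delta P_+^\mu,\Delta G\rangle\ge\langle\Delta P_+^\mu,\Delta P_+^\mu-\Delta\mu\rangle.$$

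Therefore, with $\theta=\min\{2\delta/\kappa,2\}$,

$$\langle\Delta T,\Delta z\rangle\ge\Delta\mathbf x^TK_n\Delta\mathbf x+\|\Delta P_+^\mu-\Delta\mu\|^2\ge\theta\|\Delta T_d\|^2. \tag{4}$$

Along a trajectory, put $\nu=z-T(z)-p=-\dot z-T(z)\in N_Z(p)$. The functions $p,\nu,\dot z$ are locally Lipschitz in time, and almost everywhere

$$\langle\nu,\dot p\rangle=0,\qquad\langle\dot\nu,\dot z\rangle\le-\langle\ddot z,\dot z\rangle. \tag{5}$$

The first relation holds because $s\mapsto\langle\nu(t),p(s)\rangle$ is maximal at $s=t$. The second follows from the monotonicity of $T$.

The next lemma is the classical gap-function argument in the quantitative form needed here.

**Lemma 2.** *Under Assumption 1, every trajectory of (3) converges to an equilibrium, and trajectories starting in a bounded set are uniformly bounded. Let $z^*$ be an equilibrium with $\|z(0)-z^*\|\le R$. If $T$ is $\Lambda$-Lipschitz on a convex set containing $z^*$ and the trajectory, then*

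$$\sup_{t\ge0}\|z(t)-z^*\|\le CR,\qquad\int_0^\infty\|\dot z\|^2\le CR^2, \tag{6}$$

*where $C$ depends only on $\Lambda$ and $\theta$.*

*Proof.* Translate so that $z^*=0$, and write $\nu^*=-T(0)\in N_Z(0)$. Set

$$U=\langle\nu,\dot z\rangle+\langle\nu^*,z\rangle+\tfrac12\|\dot z\|^2+\tfrac12\|z\|^2,\qquad \mathcal D=\langle\nu-\nu^*,p\rangle+\langle T(z)-T(0),z\rangle.$$

Both terms of $\mathcal D$ are nonnegative. From $\dot z=-(\nu-\nu^*)-(T(z)-T(0))$ and (5),

$$U=\langle\nu,p\rangle+\langle T(z)-T(0),z\rangle+\tfrac12\|p\|^2\ge\tfrac12\|p\|^2,$$

$$\dot U\le-\langle\nu-\nu^*,\dot z\rangle+\langle z,\dot z\rangle=-\mathcal D.$$

Since $\dot z=p-z$, we get $\|z(t)\|\le\max\{R,\sqrt{2U(0)}\}$. As $U$ is a continuous function of the state, this proves global existence and uniform boundedness.

Next, $\langle\nu^*,p\rangle\le0$, $\|\nu-\nu^*\|\le(1+\Lambda)\|z\|$ and $\|\dot z\|\le(2+\Lambda)\|z\|$. Hence $U(0)\le CR^2$. This gives the first bound in (6) and $\int_0^\infty\mathcal D\le CR^2$.

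Let $M=\mathcal A(z)-\mathcal A(0)-\langle\nabla\mathcal A(0),z\rangle$, so that $|M|\le CR^2$. Since $\dot z_d=-T_d(z)$ and $T_d(0)=0$, we have $\langle T(z)-T(0),\dot z\rangle=\dot M-2\|\dot z_d\|^2$. Thus

$$\|\dot z\|^2=-\mathcal D-\frac d{dt}\Big(M+\tfrac12\|z\|^2\Big)+2\|\dot z_d\|^2.$$

By (4), $\|\dot z_d\|^2\le\mathcal D/\theta$, and integration gives the second bound in (6). Some cluster point of the trajectory is therefore an equilibrium. Applying the first bound at that equilibrium, from later and later times, proves convergence. ∎

Write $\mathcal S(z(0))=\lim_{t\to\infty}\mathbf x(t)$ for the selection map.

**Theorem 1.** *Let Assumption 1 hold and let $\delta>0$.*

1. *Suppose two trajectories start within $R$ of an equilibrium $z^*$ and within $\varepsilon\in(0,2R]$ of each other. Let $T$ be $\Lambda$-Lipschitz on a convex set containing $z^*$ and both trajectories. Then*
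$$\sup_{t\ge0}\|\Delta z(t)\|\le\frac{C(\Lambda,\theta)\,R}{\sqrt{\log(2+R/\varepsilon)}}. \tag{7}$$
2. *For a fixed problem, $\|\Delta\mathcal S\|=o(1/\sqrt{\log(1/\varepsilon)})$ as $\varepsilon\to0$, uniformly over pairs of initial states that lie in a fixed bounded set and are at most $\varepsilon$ apart.*

*Proof.* For each trajectory, let $q=z+e^{-t}\dot z(0)$. Then $\dot q=p-q$ and $q(0)=p(0)$. So $q(t)$ is an average of past values of $p$ and lies in $Z$. Define

$$\Theta=\langle\nu,p-q\rangle\ge0,\qquad\Phi=\Theta+\tfrac12\|\dot z\|^2.$$

By (5), $\dot\Theta=\langle\dot\nu,\dot z-e^{-t}\dot z(0)\rangle-\Theta$. Also $\|\dot\nu\|\le(1+\Lambda)\|\dot z\|\le CR$. Hence

$$\dot\Phi\le-\Theta+CR^2e^{-t}. \tag{8}$$

Since $\Theta(0)=0$, inequalities (6) and (8) give $\int_0^\infty\Phi\le CR^2$.

Index the trajectories by 1 and 2. Since $q_2\in Z$, we have $\langle\nu_1,q_2-q_1\rangle\le\Theta_1$, and likewise with the indices exchanged. By the monotonicity of $T$,

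$$\frac d{dt}\tfrac12\|\Delta z\|^2\le-\langle\Delta\nu,\Delta z\rangle\le\Theta_1+\Theta_2+CR^2e^{-t}.$$

Adding (8) for both trajectories gives

$$\frac d{dt}\Big(\tfrac12\|\Delta z\|^2+\Phi_1+\Phi_2\Big)\le CR^2e^{-t}. \tag{9}$$

For any $S>0$, some $s\in[S/2,S]$ satisfies $\Phi_1(s)+\Phi_2(s)\le CR^2/S$. Up to time $s$, use the Gronwall bound $\|\Delta z(t)\|\le\varepsilon e^{\Lambda t}$. After time $s$, use (9). This yields

$$\sup_t\|\Delta z(t)\|^2\le\varepsilon^2e^{2\Lambda S}+CR^2/S.$$

Take $S=\log(2+R/\varepsilon)/(2\Lambda)$. The first term is then at most $5R\varepsilon$, and (7) follows.

For 2), by compactness it suffices to consider pairs at distance at most $\varepsilon_j\to0$ that converge to one initial state $z_0$. Let $z^*$ be the limit of the trajectory from $z_0$, and fix $R\le1$. There is a time $t_0$ at which, for large $j$, both trajectories are within $R$ of $z^*$ and within $O(\varepsilon_j)$ of each other. Apply (7) from time $t_0$. Its constant can be chosen independently of $R\le1$, so

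$$\limsup_j\|\Delta\mathcal S\|\sqrt{\log(1/\varepsilon_j)}\le CR.$$

Now let $R\to0$. ∎

**Theorem 2.** *Let Assumption 1 hold with set constraints only and $L$-smooth costs. If $L\le4$ and $\delta\ge\kappa/2$, then any two trajectories satisfy*

$$\|\Delta z(t)\|\le2(1+\kappa)\|\Delta z(0)\|,\qquad t\ge0.$$

*Proof.* Put $x=\Delta\mathbf x$, $\ell=\Delta z_d$, $\gamma=\Delta\nabla F$ and $B=K_n/\sqrt{2\delta}$. Then $\dot\ell=Bx$, and $B^2\preceq K_n$ because $2\delta\ge\kappa$. Monotonicity of $N_\Omega$ gives

$$\langle\dot x+\gamma+K_nx+B\ell,\ x+\dot x\rangle\le0.$$

Cocoercivity of $\nabla F$ gives $\langle\gamma,x\rangle\ge\|\gamma\|^2/4$. Hence $V=\|x\|^2+\|\ell+Bx\|^2+x^T(K_n-B^2)x$ satisfies

$$\tfrac12\dot V\le-\|\dot x\|^2-\langle\gamma,\dot x\rangle-\langle\gamma,x\rangle-x^T(K_n-B^2)x\le-\|\dot x+\gamma/2\|^2\le0.$$

Finally, each of $V$ and $\|\Delta z\|^2$ is at most $2(1+\kappa)$ times the other. ∎

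We now turn to the lower bound. Put $b=\kappa^2/(2\delta)$. The thresholds of Theorem 2 can be violated in two ways:

- **Case A:** $L>4$.
- **Case B:** $\delta<\kappa/2$, that is, $b>\kappa$.

Fix one case that applies. Every agent will follow a multiple of one curve

$$\xi=(c,\hat c,y,\hat y,w,h)\in\mathbf C^4\times\mathbf R^2.$$

The coordinate $\hat c$ is shared, and in Case B so is $y$. Let $E$ be the orthogonal projector onto the shared coordinates. The reduced dynamics are

$$\dot\xi=P_{\Omega_0}\big(\xi-\nabla f_0(\xi)-\kappa E\xi-\pi\big)-\xi,\qquad\dot\pi=bE\xi,\qquad\pi=E\pi. \tag{10}$$

A curve of jets, together with a curve $\pi=E\pi$, solves (10) if $f_0$ and $\Omega_0$ interpolate the jets and

$$p=\xi+\dot\xi,\qquad\nu=-\dot\xi-\gamma-\kappa E\xi-\pi,\qquad\dot\pi=bE\xi. \tag{11}$$

Let $\mathbf e_w,\mathbf e_h$ be the last two unit vectors. The *resting jets* are

$$J_a=(a\mathbf e_w,\ \mathbf e_h,\ 0,\ a\mathbf e_w,\ -\mathbf e_h),\qquad|a|\le1.$$

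With $\pi=0$, they describe equilibria. Two jets are *compatible* if $\mathcal N$ and $\mathcal F$ are nonnegative in both orders, and *strictly compatible* if these values are positive. In Case B the cost will be $f_0(\xi)=h$, and all conditions on $\mathcal F$ are omitted.

**Lemma 3.** *There are constants $\beta,\eta,v_0\in(0,1]$ and $C$, depending only on $L,\kappa,\delta$, with the following property. For $0<R\le1$ and $0<v\le\min\{v_0,R\}$, there are two smooth curves $(J^\pm(t),\pi^\pm(t))$, $t\ge0$, satisfying (11) such that:*

1. *$\|J^\pm(t)-J_0\|+\|\pi^\pm(t)\|\le CR$, $\|\xi^\pm\|,\|p^\pm\|\le2$ and $\nu_h^\pm\le-1/2$. In Case B, $\gamma^\pm\equiv\mathbf e_h$.*
2. *The initial values of $(\xi^\pm,\pi^\pm/\sqrt b)$ are at most $e^{-\beta/v^2}$ apart, and $(J^\pm(t),\pi^\pm(t))\to(J_{\pm\eta^2Rv},0)$.*
3. *Any two jets on these curves are compatible, and each is strictly compatible with every resting jet.*
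4. *$\langle\nu,\xi^\pm(0)-p\rangle\le0$ for every jet on the curves and every resting jet.*

*Proof.* The coordinates have the following roles. The pair $(c,\hat c)$ is a slow spiral that supplies slack in the interpolation inequalities. The coordinate $y$ amplifies the difference between the curves, and $\hat y$ cancels the work done on $y$. The coordinate $w$ accumulates the difference, and $h$ enforces $\langle\nu,\dot p\rangle=0$.

We prescribe $\xi,\gamma,\pi$ for the curve $J^+$ and define $p,\nu$ by (11). Constants $C$ are independent of $\eta,v,R$. We fix $\beta$ first, then $\eta$, and finally $v_0$.

*Step 1: the spiral.* Let $\iota=1$ in Case A and $\iota=0$ in Case B. Put $\alpha=2+\kappa/b$ and $\zeta=-\alpha v^2+\mathrm iv$. For a real number $\sigma$ chosen below, set

$$c=R\,e^{\zeta t},\quad\hat c=\sigma c,\quad\gamma_c=\iota v^2c,\quad\gamma_{\hat c}=0,\quad\pi_{\hat c}=b\hat c/\zeta.$$

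For any $c'\in\mathbf C$, the inner product of $(\nu_c,\nu_{\hat c})(s)$ with $(1+\zeta)(c',\sigma c')$ equals $\langle\Gamma c(s),c'\rangle$, where

$$\Gamma=-(1+\bar\zeta)(\zeta+\iota v^2)-\sigma^2(1+\bar\zeta)(\zeta+\kappa+b/\zeta).$$

As $v\to0$,

$$\begin{aligned}(1+\bar\zeta)(\zeta+\iota v^2)&=\mathrm iv+(1+\iota-\alpha)v^2+O(v^3),\\(1+\bar\zeta)(\zeta+\kappa+b/\zeta)&=-\mathrm ib/v+\kappa-b(\alpha+1)+O(v).\end{aligned}$$

The equation $\operatorname{Im}\Gamma=0$ therefore has a solution $\sigma^2=v^2/b+O(v^4)$. With this choice, $\Gamma=(2\alpha-\iota-\kappa/b)v^2+O(v^3)$. For small $v$ we thus have $2v^2\le\Gamma\le Cv^2$.

Let $r=|c|$. For times $s,t\ge0$, let $I$ be the interval between them, and put $d=|t-s|$, $\bar r=\max_Ir$ and $D=|c(t)-c(s)|$. Then

$$\int_Ir\le D/v^2,\qquad v\bar r\min\{d,1\}\le2D. \tag{12}$$

The first bound follows from $\alpha v^2\int_Ir=|r(t)-r(s)|$. For the second, $D\ge\bar r\sin(vd)\ge\bar rvd/2$ when $d\le1/v$. When $d>1/v$, we have $D\ge\bar r(1-e^{-\alpha v})\ge\bar rv/2$.

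*Step 2: the amplifier.* Let $(k,b')=(0,0)$ in Case A and $(k,b')=(\kappa,b)$ in Case B. For a positive envelope $\rho$, put $Y=\rho e^{\mathrm i\omega t}$ and

$$y=\dot Y,\quad\pi_y=b'Y,\quad\gamma_y=Hy,\qquad\hat y=\hat\sigma y,\quad\gamma_{\hat y}=\hat H\hat y.$$

The constants $\omega,\hat\sigma>0$ and $H,\hat H\in\mathbf C$ are chosen next. Where $\rho$ is constant, $\nu_y\bar p_y=Q|y|^2$ and $\nu_{\hat y}\bar p_{\hat y}=\hat Q|\hat y|^2$, with

$$Q=-\Big(\mathrm i\omega+k+\frac{b'}{\mathrm i\omega}+H\Big)(1-\mathrm i\omega),\qquad\hat Q=-(\mathrm i\omega+\hat H)(1-\mathrm i\omega).$$

In Case A, fix $\vartheta\in(4/L,1)$ and take

$$H=\vartheta\omega^2-2\mathrm i\omega,\qquad\hat H=2-H,\qquad\hat\sigma=1.$$

Choose $\omega$ so small that $\operatorname{Re}H>|H|^2/L$. Here $\operatorname{Re}Q=(1-\vartheta)\omega^2$.

In Case B, take

$$0<\omega^2<b-\kappa,\qquad H=\hat H=0,\qquad\hat\sigma^2=b/\omega^2-1+\kappa.$$

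Here $\operatorname{Re}Q=b-\kappa-\omega^2$. In both cases,

$$\operatorname{Re}Q>0,\qquad\operatorname{Im}(Q+\hat\sigma^2\hat Q)=\operatorname{Im}(H+\hat\sigma^2\hat H)=0. \tag{13}$$

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $X(t)=\int_0^t\chi$, $\tau=v^{-2}$ and

$$\rho(t)=\eta Rv^2\exp\big(-\beta X(\tau-t)-\beta X(t-2\tau)\big).$$

Thus $\rho$ grows exponentially, equals $\eta Rv^2$ on $[\tau,2\tau]$, and then decays exponentially. For $j\le3$, we have $Y^{(j)}=((\mathrm i\omega)^j+O(\beta))Y$ uniformly in $t$ and $v$. We can therefore fix $\beta$ and $m_0>0$ so that at all times

$$\langle\nu_y,p_y\rangle\ge m_0\rho^2\qquad\text{and, in Case A,}\qquad\langle\gamma_y,y-\gamma_y/L\rangle\ge m_0\rho^2. \tag{14}$$

Let the subscript $o$ denote the $(y,\hat y)$-part of a vector. The curves $\xi_o,\gamma_o,p_o,\nu_o$ and their first derivatives are bounded by $C\rho$. Once $\alpha v^2\le\beta$, we also have $\rho\le C\eta v^2r$. By (12), each of these four curves, denoted by $A$, satisfies

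$$\|A(t)-A(s)\|\le C\eta v^2\bar r\min\{d,1\}\le C\eta vD. \tag{15}$$

For two curves $A,B$, write $[A,B]=\int_s^t\langle A-A(s),\dot B\rangle$. We claim that

$$|[\nu_o,p_o]|+|[\gamma_o,\xi_o]|\le C\eta^2v^4\bar r^2\min\{d,1\}^2\le C\eta^2v^2D^2. \tag{16}$$

For $d\le1$, this follows from the derivative bounds. For $d>1$, use

$$[A,B]=\int_s^t\langle A,\dot B\rangle-\langle A(s),B(t)-B(s)\rangle.$$

The last term is $O(\eta^2v^4\bar r^2)$. On $[\tau,2\tau]$, the integrands $\langle\nu_o,\dot p_o\rangle$ and $\langle\gamma_o,\dot\xi_o\rangle$ are $\omega|y|^2$ times the two imaginary parts in (13), so they vanish. Elsewhere they are $O(\rho^2)$. The exponential form of $\rho$ gives $\int_{I\setminus[\tau,2\tau]}\rho^2\le C\eta^2v^4\bar r^2$, which proves (16).

*Step 3: the last two coordinates.* Put $w=\eta^2Rv\,\chi(t/\tau-1)$ and $\gamma_w=0$. Then $\nu_w=-\dot w$ vanishes outside $[\tau,2\tau]$, and

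$$|p_w|\le C\eta^2Rv,\qquad|\nu_w|+|\dot p_w|\le C\eta^2v^3r,\qquad|\dot\nu_w|\le Cv^5r. \tag{17}$$

The second curve $(J^-,\pi^-)$ is obtained by reversing the signs of all $y$- and $w$-components. This reflection preserves (11).

Let $\langle\cdot,\cdot\rangle'$ be the inner product with the $h$-coordinate omitted. The spiral contributes $\Gamma\langle c(s),\zeta c(0)/(1+\zeta)\rangle$ to $\langle\nu^+(s),\dot\xi^\pm(0)\rangle'$, and $\operatorname{Re}(\zeta/(1+\zeta))=O(v^2)$. The pair $(y,\hat y)$ contributes $O(v^4R^2)$, and $\dot w(0)=0$. With $D=|c(s)-c(0)|$, there is thus a constant $C_0$ such that

$$|\langle\nu^+(s),\dot\xi^\pm(0)\rangle'|\le C(v^4R^2+v^3RD)\le\tfrac14v^2D^2+\tfrac12C_0v^4R^2. \tag{18}$$

The preceding bounds also show that $W=\langle\nu,\dot p\rangle'$ satisfies $|W|\le Cv^4r^2$. Set $\gamma_h=1$ and define $h$ by

$$(1+\dot h)(\dot h+\ddot h)=W,\qquad\dot h(0)=-C_0v^4R^2,\qquad h(\infty)=0.$$

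For small $v$, the decay rate $2\alpha v^2$ of $r^2$ is at most $1/2$. As long as $|\dot h|\le1/2$, variation of constants gives

$$|\dot h|+|\ddot h|\le Cv^4r^2. \tag{19}$$

For small $v$, the solution therefore exists and satisfies (19) for all $t$. Since $\nu_h=-1-\dot h$, we obtain $\langle\nu,\dot p\rangle\equiv0$.

Finally, set $\phi(t)=-\int_t^\infty\langle\gamma,\dot\xi\rangle$ on both curves. Property 1) and the limits in 2) follow from the bounds above. At time $0$, the two states differ only in $y$ and $\pi_y$, by at most $C\rho(0)\le Cv^2e^{-\beta/v^2}$. This completes 2).

*Step 4: compatibility.* By the reflection symmetry, it suffices to compare $J^+(s)$ with $J^\pm(t)$ for all $s,t\ge0$. For equal signs, $\langle\nu,\dot p\rangle=0$ and the definition of $\phi$ give

$$\mathcal N=[\nu,p],\qquad\mathcal F=[\gamma,\xi]-\frac{\|\gamma(t)-\gamma(s)\|^2}{2L}.$$

The spiral contributes exactly $\Gamma D^2/2$ to $[\nu,p]$. In Case A it contributes $v^2D^2/2$ to $[\gamma,\xi]$. The coordinates $w,h$ contribute nothing to $[\gamma,\xi]$. Their contribution to $[\nu,p]$ is at most $Cv^4D^2$ in absolute value, by (12), (17), (19) and the bound $|[A,B]|\le\int_I|\dot A|\int_I|\dot B|$. Together with (15) and (16), this gives

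$$\mathcal N,\ \mathcal F\ \ge\ \big(\tfrac12-C\eta^2-Cv^2\big)v^2D^2.$$

Replacing $J^+(t)$ by $J^-(t)$ adds

$$2\langle\nu_y(s),p_y(t)\rangle+2\nu_w(s)p_w(t)\ \text{ to }\mathcal N,\qquad2\langle\gamma_y(s),y(t)-\gamma_y(t)/L\rangle\ \text{ to }\mathcal F.$$

Wherever $\nu_w(s)\ne0$, we have $\rho(s)=\eta Rv^2$. Hence (17) gives $|\nu_w(s)p_w(t)|\le C\eta^2\rho(s)^2$. By (14) and (15), for small $\eta$ each added quantity is at least

$$(2m_0-C\eta^2)\rho(s)^2-C\eta\rho(s)vD\ge-C\eta^2v^2D^2.$$

Choosing $\eta$ and then $v_0$ small, we obtain for all signs and times

$$\mathcal N,\ \mathcal F\ \ge\ \tfrac14v^2D^2. \tag{20}$$

Let one of the two times in (20) tend to infinity. This shows that $J^+(s)$ and $J_{\eta^2Rv}$ satisfy the inequalities in both orders with slack $v^2r(s)^2/4$. Replacing $J_{\eta^2Rv}$ by another resting jet changes only $\mathcal N(J^+(s),\cdot)$, and by at most $2|\nu_w(s)|$. On $[\tau,2\tau]$ we have $v\le R\le Cr$, so (17) bounds this change by $C\eta^2v^2r(s)^2$. For small $\eta$, property 3) follows.

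For 4), write

$$\langle\nu^+(s),p^+(s)-\xi^\pm(0)\rangle=\mathcal N(J^+(s),J^\pm(0))+\langle\nu^+(s),\dot\xi^\pm(0)\rangle.$$

This is nonnegative by (18), (20) and $\nu_h(s)\dot h(0)\ge C_0v^4R^2/2$. All resting jets define the same half-space $\{h\ge0\}$, so letting $s\to\infty$ covers them too. ∎

Call a problem *$L$-regular* if it has set constraints only and satisfies the following conditions:

- The costs are convex and $L$-smooth, with $\|\nabla f_i(0)\|\le1$.
- Each $\Omega_i$ is a compact convex subset of the ball of radius $3$ about the origin.
- Slater's condition holds, and $z=0$ is an equilibrium.

These problems satisfy Assumption 1 and the hypotheses of [1]. For all of them, $T$ is globally Lipschitz with a constant depending only on $L,\kappa,\delta$. The constants in (6) and (7) are therefore uniform over the class.

**Theorem 3.** *Fix any connected graph with $N\ge2$, and let $n\ge4$ and $n_i\ge n+8$. Suppose $L>4$ or $\delta<\kappa/2$.*

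1. *There is a constant $C=C(L,\kappa,\delta)$ with the following property. For every sufficiently small $\varepsilon>0$, some $L$-regular problem has initial states $z^\pm\in Z$ with $\|z^\pm\|\le C$ and $\|z^+-z^-\|\le\varepsilon$ such that*
$$\|\mathcal S(z^+)-\mathcal S(z^-)\|\ge\frac1{C\sqrt{\log(1/\varepsilon)}}.$$
2. *For every positive function $\psi(\varepsilon)=o(1/\sqrt{\log(1/\varepsilon)})$, there are a single $L$-regular problem, initial states $z_j^\pm\to0$ and numbers $\varepsilon_j\to0$ such that*
$$\|z_j^+-z_j^-\|\le\varepsilon_j,\qquad\|\mathcal S(z_j^+)-\mathcal S(z_j^-)\|\ge\psi(\varepsilon_j).$$

*If $\delta<\kappa/2$, the costs can be taken linear.*

*Proof.* Consider a pairwise compatible family consisting of all resting jets and some jets supplied by Lemma 3. Lemma 1 gives a set $\Omega_0$ and, in Case A, a cost $f_0$. In Case B take $f_0(\xi)=h$. Every jet satisfies

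$$\langle\nu,\mathbf e_h-p\rangle=\nu_h-\mathcal N(J,J_0)\le-\tfrac12,$$

and the normals are uniformly bounded. Hence $\mathbf e_h\in\operatorname{int}\Omega_0$.

Let $(u_1,\dots,u_N)$ be a unit eigenvector of $L_N$ for $\kappa$. Assign the shared and private coordinates of $\xi$ to shared and private components of each agent, using the same shared positions for all agents. On these ten components, put

$$\Omega_i=u_i\Omega_0,\qquad f_i(x)=u_i^2f_0(x/u_i)\qquad\text{if }u_i\ne0.$$

If $u_i=0$, use the unit ball and zero cost. All unused components likewise receive a unit ball and zero cost, and they start at zero.

This problem is $L$-regular, with Slater point $x_i=u_i\mathbf e_h$. Substitution shows that a solution of (10) gives a solution of (3) through $x_i=u_i\xi$ and $\lambda_i=u_i\pi/\kappa$. The map $(\xi,\pi/\sqrt b)\mapsto z$ is an isometry.

For 1), use both curves of Lemma 3 with $R=1$ and $v=\sqrt{\beta/\log(1/\varepsilon)}$. Their initial states are bounded, lie in $Z$, and are at most $\varepsilon$ apart. Their limits are $2\eta^2v$ apart.

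For 2), let $C_1$ be the uniform constant in the first bound of (6). We choose compact pieces of curves inductively. The pieces chosen before stage $j$ form a compact set of jets, each strictly compatible with $J_0$. By continuity, they are compatible with all jets in some neighborhood of $J_0$. By Lemma 3(1), we can choose $R_j\le1/j$ so that the curves of scale $R_j$ lie in that neighborhood for every permitted $v$.

Next choose $v_j\le\min\{v_0,R_j\}$ so small that $\varepsilon_j=e^{-\beta/v_j^2}$ satisfies

$$\psi(\varepsilon_j)\le a_j:=\eta^2R_jv_j.$$

This is possible by the hypothesis on $\psi$. Keep the two curves up to a finite time $t_j$ at which their states are within $a_j/(2C_1)$ of their limits.

The retained jets of all stages, together with the resting jets, are pairwise compatible. They therefore define one $L$-regular problem. By uniqueness of solutions, the two trajectories of stage $j$ follow the prescribed curves until time $t_j$. By (6), they then stay within $a_j/2$ of the equilibria described by $J_{a_j}$ and $J_{-a_j}$, respectively. The selected optima are thus at least $a_j\ge\psi(\varepsilon_j)$ apart. ∎

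**Remark 1.** Taking $\psi(\varepsilon)=1/\log(1/\varepsilon)$ gives a selection map that is not Hölder continuous, with any exponent, on any neighborhood of $0$. The bounds can also be read in terms of precision. Under the hypotheses of Theorem 3, fixing the selected optimum to within $\epsilon$ requires the initial state to order $\epsilon^{-2}$ digits in the worst case, and that many suffice. Under the hypotheses of Theorem 2, order $\log(1/\epsilon)$ digits suffice.

**Remark 2.** The exponent $1/2$ in Theorem 3 comes from the consensus coupling. For an isolated RNN with set constraints only, where $T=\nabla F$, the right side of (7) improves to $CR/\log(2+R/\varepsilon)$.

To see this, use the notation of Lemma 2 and Theorem 1, and put $\Psi=M-\langle\nu^*,q\rangle$. Convexity gives $0\le M\le\mathcal D$. The function $k=-\langle\nu^*,q\rangle\ge0$ satisfies $\dot k+k\le\mathcal D$ and $k(0)\le\mathcal D(0)\le CR^2$. Hence $\Psi\ge0$ and $\int_0^\infty\Psi\le CR^2$. Differentiation gives

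$$\dot\Psi=-\|\dot z\|^2-\Theta-e^{-t}\langle\nu-\nu^*,\dot z(0)\rangle\le-\Phi+CR^2e^{-t}.$$

Integrating from a time in $[S/4,S/2]$ at which $\Psi\le CR^2/S$ yields $\int_{S/2}^S\Phi\le CR^2/S$. The proof of Theorem 1 then applies with $R^2/S^2$ in place of $R^2/S$.

## IV. Illustrative Examples

Both examples use the three-agent path from [1, Example 2], with the positive semidefinite sign convention for its Laplacian. Here $\kappa=3$, with unit eigenvector $(1,-2,1)/\sqrt6$. The values below are exact parameters of the construction, not simulation output.

**Example 1 (the original gain).** Take $\delta=\kappa+1=4$ and $L=5$. In Case A, choose $\vartheta=0.9$ and $\omega=1/2$. Then $H=0.225-\mathrm i$, and

$$\operatorname{Re}H-|H|^2/5=0.014875>0,\qquad\operatorname{Re}Q=0.025>0.$$

The construction gives the logarithmic lower bound using two shared and eight private components. Multiplying all costs by $4/5$ leaves the optimal set unchanged. By Theorem 2, it makes the selection map $8$-Lipschitz.

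**Example 2 (linear costs).** With linear costs and set constraints only, Theorem 2 keeps the selection map $8$-Lipschitz when the gain is lowered from $4$ to $3/2$. For $\delta=1$, we have $b=9/2$. Choosing $\omega=1$ in Case B gives

$$Q=\tfrac12+\tfrac{13}2\mathrm i,\qquad\hat Q=-1-\mathrm i,\qquad\hat\sigma^2=\tfrac{13}2,$$

so (13) holds. The logarithmic lower bound follows with four shared and six private components, although every trajectory still converges.

## V. Conclusions

For smooth convex data, the convergence theorem of [1] can be strengthened to a modulus $1/\sqrt{\log(1/\varepsilon)}$ for the selected optimum. With set constraints only, and at least four shared and eight private components per agent, a better uniform modulus exists exactly when $L\le4$ and $\delta\ge\kappa/2$. In that region the selection map is Lipschitz. The smallest dimensions in which the lower bound holds, and the exact Lipschitz region when inequality multipliers are present, are left open.
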